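\documentclass{amsart}
\usepackage{amsmath,amssymb,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\wks}{\overset{*}{\rightharpoonup}}
\DeclareMathOperator{\meas}{meas}

\begin{document}

\title[Bouligand differentials and the Calder\'on problem]{Bouligand generalized differentials for localized controls and the anisotropic Calder\'on problem with a monotone, Lipschitz, nowhere affine nonlinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

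\subjclass[2020]{35R30, 49J52, 49K20, 35J61}
\keywords{Bouligand generalized differential, Nonsmooth semilinear elliptic equation, Boundary control, Runge approximation, Anisotropic Calder\'on problem}

\begin{abstract}
This paper deals with semilinear elliptic Robin problems whose nonlinearity need not be differentiable and whose controls act on a small set. For the planar control problem of Nhu and Son, we find all Bouligand generalized derivatives that can be reached through admissible controls. Unless the control equals its upper bound, every selection of Clarke's generalized gradient occurs. The proof rests on the fact that, for a monotone and globally Lipschitz nonlinearity, localized controls generate a set of states that is dense in measure.

The same fact solves an inverse problem. Consider $-\operatorname{div}(A\nabla y)+d(x,y)=0$ in a bounded Lipschitz domain of $\R^N$, $N\ge2$. Let the symmetric elliptic matrix $A$ be Lipschitz (bounded and measurable if $N=2$), and let $d(x,\cdot)$ be nondecreasing, uniformly Lipschitz, and not affine for almost all $x$. Then the Robin-to-Dirichlet map on an arbitrarily small boundary patch determines the domain, $A$, and the extreme slopes of $d$, up to a change of variables and a multiplication of the state by a positive function. If $d$ vanishes at $y=0$ and has a kink there almost everywhere, or has different slopes at $\pm\infty$ almost everywhere, then the value of the state at a single point determines the domain, $A$, and these two slopes in the same sense. Under an additional asymptotic condition, the whole nonlinearity is determined up to these transformations and a shift of the state.
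\end{abstract}

\maketitle

\section{Introduction}

When the nonlinearity of a state equation is not differentiable, the control-to-state operator in general has no G\^ateaux derivative. A common substitute is the Bouligand generalized differential, which collects the limits of derivatives at nearby G\^ateaux points. It was computed by Christof, Clason, Meyer, and Walther \cite{CCMW} for the equation $-\Delta y+\max(0,y)=u$, and by Rauls and Wachsmuth \cite{RW} for the obstacle problem. Both works use unconstrained controls acting on the whole domain, and it is pointed out in \cite[Sec.~4]{CCMW} that the right notion under control constraints is unclear. For distributed and boundary controls with upper bounds, Nhu and Son \cite{NS} constructed two elements of this differential through admissible controls. They move the control monotonically down or up, and they find G\^ateaux points along the way by the strong maximum principle. Their construction leaves open which other elements can be reached.

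A second question about the same operator is how much of the state equation can be read off from boundary observations. This is Calder\'on's problem. For linear equations with an unknown anisotropic principal part, classical uniqueness theorems cover real-analytic coefficients and the plane; see, e.g., \cite{LeeU,LaU,ALP}. Semilinear equations were first treated by linearizing and applying a linear uniqueness theorem \cite{IS}; see \cite{JNS} for general differentiable nonlinearities. Higher-order linearization gives stronger results for smooth nonlinearities, including partial data \cite{KU}, observation at one point \cite{ST}, and transversally anisotropic geometries \cite{FO,LLLS}. For $N\ge3$, these works assume that the principal part is known and has a special form. On the nonsmooth side, a one-sided linearization was recently used for the obstacle problem in \cite{CLLOZ}.

In this paper, we treat both questions by means of one approximation result (Proposition~\ref{prop:dense}). It says that, for a monotone and globally Lipschitz nonlinearity, controls on any boundary patch can steer the state close in measure to any measurable function. From it we first obtain all admissible Bouligand generalized derivatives for the problem of \cite{NS} (Theorem~\ref{thm:B}). We then prove our main result, Theorem~\ref{thm:main}. If such a nonlinearity is nowhere affine, then data on one boundary patch determine an unknown Lipschitz domain and an unknown anisotropic Lipschitz coefficient, up to the natural transformations, in every dimension $N\ge2$. If the nonlinearity has two different slopes at the zero state or at infinity, one point sensor is enough. Theorem~\ref{thm:full} recovers the whole nonlinearity when it stays close to its asymptotes. To our knowledge, no uniqueness result for such general geometries and coefficients was available for these equations.

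\medskip
Our proofs use neither complex geometrical optics solutions nor a uniqueness theorem for a linear inverse problem. In fact, the one-sensor statement is false for linear equations. The idea is as follows. The approximating states are very large on a set of small measure, but the slope of the nonlinearity stays bounded there. Increments and derivatives of the control-to-state operator therefore do not feel this set. In the limit we can switch the nonlinearity off outside any small ball, and the data then reveal the values of solutions at its center.

Several ingredients are borrowed. The linear approximation argument is due to Lax \cite{Lax} and Malgrange \cite{Mal}. The fixed point argument follows the treatment of approximate controllability in \cite{FPZ}. The use of monotone lines of controls is taken from \cite{NS}. The comparison of energies in Lemma~\ref{lem:partnerI} is in the spirit of localized potentials \cite{Geb}. Identifying points with evaluation functionals is the Poisson embedding of \cite{LLS}.

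\medskip
Section~\ref{sec:setting} contains the two problems and the main results. In Section~\ref{sec:operator}, we study the control-to-state operator and prove the density result. Section~\ref{sec:proofs} gives the proofs of the main results. An appendix supplies the regularity and unique continuation facts for linear equations.

\section{The two problems, assumptions, notation, and main results}\label{sec:setting}

\noindent\emph{Notation:} We write $\1_Z$ for the characteristic function of $Z$ and $t^\pm:=\max(\pm t,0)$. Subsets of a domain carry the Lebesgue measure, and subsets of its boundary carry the surface measure. Functions defined on such a subset are extended by zero. The letter $C$ denotes a generic positive constant.

\subsection{The control problem}
Let $\Omega\subset\R^2$ be a bounded domain with Lipschitz boundary $\Gamma$. The problem studied in \cite{NS} is to minimize
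\[
J(u,v)=\tfrac12\|y-y_\Omega\|^2_{L^2(\Omega)}+\tfrac\alpha2\|y-y_\Gamma\|^2_{L^2(\Gamma)}+\tfrac{\kappa_\Omega}2\|u\|^2_{L^2(\Omega)}+\tfrac{\kappa_\Gamma}2\|v\|^2_{L^2(\Gamma)}
\]
over $U_{ad}:=\{(u,v)\in L^2(\Omega)\times L^2(\Gamma)\mid u\le u_b,\ v\le v_b\}$, where the state $y=S(u,v)\in H^1(\Omega)\cap C(\Ob)$ solves
\[
-\Delta y+d(y)=u\ \text{ in }\Omega,\qquad \partial_\nu y+by=v\ \text{ on }\Gamma .
\]
For this problem we make the assumptions of \cite{NS}.
\begin{enumerate}[label=(A\arabic*)]
\item $\alpha\ge0$, $\kappa_\Omega,\kappa_\Gamma>0$, $y_\Omega\in L^2(\Omega)$, and $y_\Gamma\in L^2(\Gamma)$. Each of $u_b,v_b$ is square integrable or identically $+\infty$. Moreover, $b\in L^\infty(\Gamma)$ and $b\ge b_0>0$.
\item $d=d_-$ on $(-\infty,\bar t\,]$ and $d=d_+$ on $[\bar t,\infty)$, where $d_\pm$ are nondecreasing $C^1$ functions.
\end{enumerate}

Fix $(\bar u,\bar v)\in U_{ad}$ with state $\bar y$, and let $D_S$ be the set of G\^ateaux points of $S$. The Bouligand generalized differential $\partial_BS(\bar u,\bar v)$ consists of all limits of $S'(u_k,v_k)$, in the strong operator topology, with $D_S\ni(u_k,v_k)\to(\bar u,\bar v)$. If we also require $(u_k,v_k)\in U_{ad}$, we obtain a subset $\partial_B^{ad}S(\bar u,\bar v)$.

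Let $\mathcal A$ be the set of measurable selections of Clarke's gradient $\partial_Cd(\bar y)$. Thus $a\in\mathcal A$ equals $d'(\bar y)$ on $\{\bar y\ne\bar t\}$ and lies between $d_-'(\bar t)$ and $d_+'(\bar t)$ on $\{\bar y=\bar t\}$. The selection that equals $d_-'(\bar t)$ on the latter set is denoted by $\bar a_-$. Finally, $z=\G_a(f,h)$ solves $-\Delta z+az=f$ in $\Omega$, $\partial_\nu z+bz=h$ on $\Gamma$.

\begin{theorem}\label{thm:B}
Assume \textup{(A1)} and \textup{(A2)}.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $(\bar u,\bar v)=(u_b,v_b)$, then $\partial_B^{ad}S(\bar u,\bar v)=\{\G_{\bar a_-}\}$.
\item Otherwise, $\partial_B^{ad}S(\bar u,\bar v)=\partial_BS(\bar u,\bar v)=\{\G_a\mid a\in\mathcal A\}$. Moreover, let $E$ be any subset of $\{\bar u<u_b\}$ or of $\{\bar v<v_b\}$ with positive measure. Then each $\G_a$, $a\in\mathcal A$, is generated by admissible controls that differ from $(\bar u,\bar v)$ only on $E$, the differences tending to zero uniformly.
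\end{enumerate}
\end{theorem}

As a consequence, C-stationarity is exactly stationarity with respect to limits of gradients at admissible controls.

\begin{corollary}\label{cor:C}
Assume \textup{(A1)}, \textup{(A2)}, and $(\bar u,\bar v)\ne(u_b,v_b)$. Let $\mathcal N$ be the normal cone to $U_{ad}$ at $(\bar u,\bar v)$. The following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)}]
\item For some $a\in\mathcal A$, the adjoint state $p=\G_a(\bar y-y_\Omega,\alpha(\bar y-y_\Gamma))$ satisfies $(p+\kappa_\Omega\bar u,\,p+\kappa_\Gamma\bar v)\in-\mathcal N$.
\item There are $(u_k,v_k)\in U_{ad}\cap D_S$ converging to $(\bar u,\bar v)$ such that $J'(u_k,v_k)$ converges to an element of $-\mathcal N$.
\end{enumerate}
\end{corollary}

\subsection{The identification problem}
We now consider the more general equation
\begin{equation}\label{eq:E}
-\operatorname{div}(A\nabla y)+d(x,y)=0\ \text{ in }\Omega,\qquad A\nabla y\cdot\nu+by=v\ \text{ on }\Gamma,
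\end{equation}
with controls $v\in L^\infty(\Sigma)$, under the following assumptions.
\begin{enumerate}[label=(B\arabic*)]
\item $\Omega\subset\R^N$, $N\ge2$, is a bounded domain with Lipschitz boundary $\Gamma$, and $\Sigma\subset\Gamma$ is nonempty and relatively open.
\item $A$ is symmetric, bounded, measurable, and uniformly positive definite. If $N\ge3$, it is Lipschitz on $\Ob$. The function $b\in L^\infty(\Gamma)$ is nonnegative and not a.e.\ zero.
\item $d$ is measurable in $x$, $d(\cdot,0)\in L^\infty(\Omega)$, and $0\le d(x,t)-d(x,s)\le L(t-s)$ for $s\le t$.
\end{enumerate}
Then \eqref{eq:E} has a unique solution $Y(v)\in H^1(\Omega)\cap C(\Ob)$; see Section~\ref{sec:operator}. We distinguish three situations. Each specifies two functions $m,W$ on $\Omega$ and the available data.
\begin{enumerate}[label=(\Roman*)]
\item \emph{Nowhere affine nonlinearity.} Here $m(x)$ and $m(x)+W(x)$ are the infimum and the supremum of the difference quotients of $d(x,\cdot)$, and $W>0$ a.e. The data are the traces $Y(v)|_\Sigma$ for all $v$.
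\item \emph{Kink at zero.} Here $d(\cdot,0)=0$, the limits $a_\pm(x):=\lim_{t\to0^\pm}d(x,t)/t$ exist, $m:=\min(a_-,a_+)$, and $W:=a_+-a_-\ne0$ a.e. The data are the numbers $Y(v)(x^*)$ for $v$ in a neighborhood of $0$ in $L^\infty(\Sigma)$, where $x^*\in\Ob$ is a fixed point.
\item \emph{Different slopes at infinity.} Here the limits $a_\pm(x):=\lim_{t\to\pm\infty}d(x,t)/t$ exist, $m:=\min(a_-,a_+)$, and $W:=a_+-a_-\ne0$ a.e. The data are the numbers $Y(v)(x^*)$ for all $v$, where again $x^*\in\Ob$ is fixed.
\end{enumerate}
Only $\Sigma$ is assumed to be known. The domain, $A$, $b$, $d$, and the position $x^*$ of the sensor are all unknown. For $q\in L^\infty(\Omega)$ we put
\[
\fa_q(y,\psi):=\int_\Omega(A\nabla y\cdot\nabla\psi+qy\psi)+\int_\Gamma by\psi .
\]
When two systems are compared, their objects carry the index $i=1,2$.

\begin{theorem}\label{thm:main}
Let two systems satisfy \textup{(B1)--(B3)} with the same $N$ and $\Sigma$. Suppose that both are in the same situation \textup{(I)}, \textup{(II)}, or \textup{(III)} and have the same data. Then there are a homeomorphism $\Phi:\Ob_1\to\Ob_2$, a positive function $\gamma\in C(\Ob_1)$, and a constant $c>0$ with the following properties.
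\begin{enumerate}[label=\textup{(\alph*)}]
\item $\Phi$ is the identity on $\Sigma$, and $\gamma=c$ on $\Sigma$. In situation \textup{(I)}, $c=1$. In situations \textup{(II)} and \textup{(III)}, $\Phi(x_1^*)=x_2^*$ and $\gamma(x_1^*)=1$.
\item The map $T\psi:=(\psi\circ\Phi)/\gamma$ is an isomorphism from $H^1(\Omega_2)$ onto $H^1(\Omega_1)$, and
\begin{equation}\label{eq:forms}
\fa_{2,m_2}(\psi,\chi)=c\,\fa_{1,m_1}(T\psi,T\chi)\quad\text{for all }\psi,\chi\in H^1(\Omega_2).
\end{equation}
\item $\Phi$ and $\gamma$ are of class $H^1$, and a.e.\ in $\Omega_1$ we have $\det D\Phi\ne0$ and
\begin{equation}\label{eq:coeff}
A_2\circ\Phi=\frac{c\,D\Phi\,A_1\,D\Phi^{\top}}{\gamma^2|\det D\Phi|},\qquad W_2\circ\Phi=\frac{c\,W_1}{\gamma^2|\det D\Phi|}.
\end{equation}
\end{enumerate}
\end{theorem}

For the next result we set
\[
R_i(x,t):=d_i\big(x,Y_i(0)(x)+t\big)-d_i\big(x,Y_i(0)(x)\big)-m_i(x)t .
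\]

\begin{theorem}\label{thm:full}
In addition to the hypotheses of Theorem~\ref{thm:main}, suppose that for $i=1,2$, a.a.\ $x$, and all $t$, either
\begin{itemize}
\item situation \textup{(I)} holds and $|d_i(x,t)-m_i(x)t|\le CW_i(x)$, or
\item situation \textup{(III)} holds and $|d_i(x,t)-a_{i,+}(x)t^++a_{i,-}(x)t^-|\le C|W_i(x)|$.
\end{itemize}
Then $T(Y_2(v)-Y_2(0))=Y_1(v)-Y_1(0)$ for all $v\in L^\infty(\Sigma)$, and
\begin{equation}\label{eq:R}
R_2(\Phi(x),\gamma(x)t)=\frac{c\,R_1(x,t)}{\gamma(x)|\det D\Phi(x)|}\quad\text{for a.a.\ }x\in\Omega_1\text{ and all }t\in\R .
\end{equation}
\end{theorem}

Theorem~\ref{thm:full} applies, for instance, to $w(x)\max(0,t-\psi(x))-f(x)$ and to $w(x)\arctan t$, where $w,\psi,f$ are unknown bounded functions and $\inf w>0$.

\begin{corollary}\label{cor:metric}
Let two systems satisfy \textup{(B1)} and \textup{(B2)} with the same $N$ and $\Sigma$. Suppose that $A_i=\sqrt{\det g_i}\,g_i^{-1}$ for bounded, uniformly positive definite metrics $g_i$, and that $d_i(x,t)=\sqrt{\det g_i(x)}\,t^+$. The equations then read $-\Delta_{g_i}y+\max(0,y)=0$. If $Y_1(v)(x_1^*)=Y_2(v)(x_2^*)$ for all small $v$, then $g_1=\Phi^*g_2$ a.e.\ for an $H^1$ homeomorphism $\Phi:\Ob_1\to\Ob_2$ that is the identity on $\Sigma$.
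\end{corollary}
\begin{proof}
Situation (II) holds with $W_i=\sqrt{\det g_i}$. Dividing the two identities in \eqref{eq:coeff} gives $g_2^{-1}\circ\Phi=D\Phi\,g_1^{-1}D\Phi^\top$.
\end{proof}

\begin{remark}
One sensor does not suffice for linear equations. Let $\Omega$ be the unit ball, $\Sigma=\Gamma$, $x^*=0$, $b=1$, $d=0$, and $A=\sigma(|x|)I$. By rotational symmetry and $Y(1)=1$, the number $Y(v)(0)$ is the mean value of $v$, whatever $\sigma$ is.
\end{remark}

\section{The control-to-state operator for localized controls}\label{sec:operator}

Throughout this section, (B1) and (B2) are assumed. By a \emph{control set} $E$ we mean $\Sigma$ or, if $N=2$, any subset of $\Omega$ or of $\Gamma$ with positive measure.

\subsection{Linear equations}
The set $\Q:=\{q\in L^\infty(\Omega)\mid0\le q\le L\}$ is convex, and it is compact and metrizable in the weak-$*$ topology. For $q\in\Q$, $f\in L^2(\Omega)$, and $h\in L^\infty(E)$, define $G_qf,\,P_qh\in H^1(\Omega)$ by
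\[
\fa_q(G_qf,\psi)=\int_\Omega f\psi,\qquad \fa_q(P_qh,\psi)=\int_Eh\psi\qquad\text{for all }\psi\in H^1(\Omega).
\]
Let $O\subset\Ob$ be relatively open. We call $z$ a \emph{local solution in $O$} if it is of class $H^1$ near each compact subset of $O$ and $\fa_q(z,\psi)=0$ for all $\psi\in H^1(\Omega)$ with compact support in $O$. This includes the homogeneous Robin condition on $O\cap\Gamma$. Local supersolutions are defined by $\fa_q(z,\psi)\ge0$ for such $\psi\ge0$. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:reg}
\begin{enumerate}[label=\textup{(\alph*)}]
\item On compact subsets of $O$, a H\"older norm and the $H^1$ norm of a local solution are bounded by a multiple of its norm in $L^{N/(N-1)}(O)$. If $O$ is connected, a continuous nonnegative local supersolution is either positive in $O$ or identically zero.
\item $G_q$ is bounded from $L^N(\Omega)$ to $C(\Ob)$. If $q_k\wks q$ in $\Q$ and $f_k\wks f$ in $L^\infty(\Omega)$, then $G_{q_k}f_k+P_{q_k}h\to G_qf+P_qh$ in $H^1(\Omega)\cap C(\Ob)$.
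\item If $f,h$ are bounded, nonnegative, and not both zero, then $G_qf+P_qh>0$ on $\Ob$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:ucp}
Let $O\cap\Omega$ be connected and let $E\cap O$ have positive measure. A local solution in $O$ that vanishes a.e.\ on $E\cap O$ vanishes in $O$.
\end{lemma}

Unique continuation implies Runge approximation in the usual way.

\begin{lemma}\label{lem:runge}
Let $K\subset\Ob$ be compact, with $\Omega\setminus K$ connected and $E\setminus K$ of positive measure. Every local solution $z$ in a neighborhood of $K$ is a limit in $L^2(K)$ of functions $P_qh$ with $h\in L^\infty(E\setminus K)$.
\end{lemma}
\begin{proof}
Let $f\in L^2(K)$ be orthogonal to all these functions, and put $p:=G_qf$. Since $\int_Ehp=\int_\Omega fP_qh=0$ for $h\in L^\infty(E\setminus K)$, we have $p=0$ on $E\setminus K$. Lemma~\ref{lem:ucp} gives $p=0$ in $\Ob\setminus K$, so $p$ is an admissible test function for $z$. With a cutoff function $\eta$ equal to $1$ near $K$, we obtain $\int_\Omega fz=\fa_q(p,\eta z)=\fa_q(z,p)=0$.
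\end{proof}

Now let $E=\Sigma$, and abbreviate the control $\1_\Sigma$ by $\1$. For fixed $q\in\Q$, put $e:=P_q\1>0$. To each $x\in\Ob$ we assign the linear functional
\[
\pi(x):L^\infty(\Sigma)\to\R,\qquad \pi(x)h:=P_qh(x)/e(x).
\]
The map $\pi$ is continuous for the topology of pointwise convergence, and $\pi(x)\1=1$.

\begin{lemma}\label{lem:green}
There is a positive symmetric function $\K(x,x')$, defined for $x\ne x'$ in $\Ob$, such that $\K(x,\cdot)\in L^{N/(N-1)}(\Omega)$ is a local solution in $\Ob\setminus\{x\}$ and
\[
G_qf(x)=\int_\Omega\K(x,\cdot)f,\qquad P_qh(x)=\int_\Sigma\K(x,\cdot)h
\]
for all $f\in L^N(\Omega)$ and all $h\in L^\infty(\Sigma)$ vanishing near $x$. Moreover, $\pi$ is injective.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:reg}(b), the functional $f\mapsto G_qf(x)$ has a density $\K(x,\cdot)$ in $L^{N/(N-1)}(\Omega)$. Let $f_n^x$ be the characteristic function of $\Omega\cap B_{1/n}(x)$, normalized to have integral one. Since $G_q$ is symmetric, $G_qf_n^x\rightharpoonup\K(x,\cdot)$. By Lemma~\ref{lem:reg}(a), the convergence is locally uniform in $\Ob\setminus\{x\}$, and the limit is a positive local solution there. Letting $n\to\infty$ in
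\[
\int_\Omega f_n^{x'}G_qf_n^x=\int_\Omega f_n^xG_qf_n^{x'}\qquad\text{and}\qquad\int_\Omega f_n^xP_qh=\int_\Sigma h\,G_qf_n^x
\]
gives the symmetry and the second formula.

Suppose that $\pi(x)=\pi(x')$ with $x\ne x'$. Then $\K(x,\cdot)/e(x)$ and $\K(x',\cdot)/e(x')$ agree on $\Sigma\setminus\{x,x'\}$, and hence in $\Ob\setminus\{x,x'\}$ by Lemma~\ref{lem:ucp}. Together they define a positive local solution in all of $\Ob$. This contradicts the coercivity of $\fa_q$.
\end{proof}

\subsection{Density of the states and differentiability along monotone lines}
Let $g$ satisfy (B3) and let $h\in L^\infty(E)$. By strong monotonicity, there is a unique $y=:Y_g(h)\in H^1(\Omega)$ with
\[
\fa_0(y,\psi)+\int_\Omega g(\cdot,y)\psi=\int_Eh\psi\quad\text{for all }\psi\in H^1(\Omega).
\]
We can write $g(\cdot,y)-g(\cdot,0)=qy$ with $q\in\Q$. Therefore
\begin{equation}\label{eq:secant}
Y_g(h)=P_qh-G_q\,g(\cdot,0)\in C(\Ob).
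\end{equation}

\begin{lemma}\label{lem:compact}
Let $g_k$ satisfy \textup{(B3)} with the same $L$, and let $g_k(\cdot,0)$ be bounded in $L^\infty(\Omega)$. Along a subsequence, $g_k(\cdot,t)\wks g(\cdot,t)$ for all $t$, where $g$ satisfies \textup{(B3)}. Whenever this convergence holds, $Y_{g_k}(h)\to Y_g(h)$ in $H^1(\Omega)\cap C(\Ob)$ for every $h$.
\end{lemma}
\begin{proof}
The first claim follows from a diagonal argument over rational $t$ and the Lipschitz bound. By \eqref{eq:secant} and Lemma~\ref{lem:reg}(b), the sequence $y_k:=Y_{g_k}(h)$ is relatively compact in $H^1(\Omega)\cap C(\Ob)$. Let $y$ be the limit of a subsequence. Approximating $y$ uniformly by simple functions, we see that $g_k(\cdot,y_k)\wks g(\cdot,y)$ along it. Hence $y=Y_g(h)$.
\end{proof}

The following result is the basis of all our theorems.

\begin{proposition}\label{prop:dense}
Let $g$ satisfy \textup{(B3)} and let $E$ be a control set. For every measurable $\varphi:\Omega\to\R$ and every $\varepsilon>0$, there is $h\in L^\infty(E)$ with
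\[
\meas\{|Y_g(h)-\varphi|>\varepsilon\}<\varepsilon .
\]
\end{proposition}
\begin{proof}
Replacing $g(\cdot,t)$ by $g(\cdot,Y_g(0)+t)-g(\cdot,Y_g(0))$ and $\varphi$ by $\varphi-Y_g(0)$, we may assume that $g(\cdot,0)=0$. We may also assume that $\varphi\in C^1(\Ob)$, since such functions are dense in measure. Put $\eta:=(\varepsilon^3/2)^{1/2}$.

\emph{Step 1: Approximation for a fixed potential.} Let $0<r\le1$. By Vitali's theorem, there are finitely many disjoint closed balls $B_j\subset\Omega$ of radius at most $r$ that cover $\Omega$ up to a set of measure less than $\varepsilon/2$. If $E\subset\Omega$, we choose them outside a small ball that meets $E$ in positive measure. Let $K$ be the union of slightly smaller concentric closed balls, so that still $\meas(\Omega\setminus K)<\varepsilon/2$. Since $N\ge2$, the set $\Omega\setminus K$ is connected.

For $q\in\Q$, let $z_q$ solve $-\operatorname{div}(A\nabla z_q)+qz_q=0$ in each $B_j$ with boundary values $\varphi$. The energy estimate and Poincar\'e's inequality give
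\[
\|z_q-\varphi\|_{L^2(K)}\le Cr\|\varphi\|_{H^1(\Omega)},
\]
where $C$ depends only on $A$ and $L$. We take $r$ so small that the right-hand side is less than $\eta$. By Lemma~\ref{lem:runge}, the sets
\[
\{q\in\Q\mid\|P_qh-\varphi\|_{L^2(K)}<\eta\},\qquad h\in L^\infty(E),
\]
cover $\Q$. They are open by Lemma~\ref{lem:reg}(b).

\emph{Step 2: A fixed point.} Choose a finite subcover, given by controls $h_1,\dots,h_n$, and a subordinate continuous partition of unity $\theta_1,\dots,\theta_n$. Put $h(q):=\sum_j\theta_j(q)h_j$ and $z(q):=P_qh(q)$. Then $z:\Q\to C(\Ob)$ is continuous, and $\|z(q)-\varphi\|_{L^2(K)}<\eta$ for all $q$ by convexity of the norm. The multifunction
\[
q\mapsto\{q'\in\Q\mid q'z(q)=g(\cdot,z(q))\text{ a.e.}\}
\]
has nonempty convex values and a closed graph. By the Kakutani--Fan--Glicksberg theorem, it has a fixed point $q$. For this $q$ we have $z(q)=Y_g(h(q))$. Chebyshev's inequality now yields $\meas\{|z(q)-\varphi|>\varepsilon\}<\varepsilon/2+\eta^2/\varepsilon^2=\varepsilon$.
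\end{proof}

We close this section with a version of \cite[Lem.~3.7]{NS} for general Lipschitz nonlinearities.

\begin{lemma}\label{lem:line}
Assume \textup{(B3)}, let $v\in L^\infty(\Sigma)$, and put $y_\lambda:=Y(v+\lambda\1)$. There are constants $0<c_0\le C_0$, independent of $v$, such that
\[
c_0(\lambda-\lambda')\le y_\lambda-y_{\lambda'}\le C_0(\lambda-\lambda')\quad\text{on }\Ob\text{ for }\lambda'\le\lambda .
\]
For a.a.\ $\lambda$, the derivative $q_\lambda:=\partial_td(\cdot,y_\lambda)$ exists a.e.\ in $\Omega$, and $Y$ has the G\^ateaux derivative $P_{q_\lambda}$ at $v+\lambda\1$.
\end{lemma}
\begin{proof}
We have $y_\lambda-y_{\lambda'}=(\lambda-\lambda')P_q\1$ for some $q\in\Q$. The bounds thus follow from Lemma~\ref{lem:reg}(b), (c) and the compactness of $\Q$. For fixed $x$, the map $\lambda\mapsto y_\lambda(x)$ is bi-Lipschitz, so $d(x,\cdot)$ is differentiable at $y_\lambda(x)$ for a.a.\ $\lambda$. Fubini's theorem gives the existence of $q_\lambda$. For the last claim, apply Lemma~\ref{lem:compact} to $[d(\cdot,y_\lambda+st)-d(\cdot,y_\lambda)]/s$, which tends to $q_\lambda t$ as $s\to0^+$.
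\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Auxiliary results}
In this subsection, the hypotheses of Theorem~\ref{thm:main} are in force. The symbols $P_i,G_i,\K_i,e_i,\pi_i$ refer to system $i$ with the potential $m_i$. For other potentials we write $P_{i,q}$. We set
\[
k_i:=e_i\ \text{ in situation (I)},\qquad k_i:=\K_i(x_i^*,\cdot)\ \text{ in situations (II) and (III)}.
\]
Every statement below remains true when the two systems are interchanged.

We first switch off the nonlinearity of system 1 outside a set $Z$, and we show that system 2 responds with a density $V$. In all three situations, $Z$ and $V$ will satisfy
\begin{equation}\label{eq:mass}
\int_Zk_1W_1\,P_{1,m_1+\1_ZW_1}\1=\int_{\Omega_2}k_2V\,P_{2,m_2+V}\1 .
\end{equation}

\begin{lemma}\label{lem:partnerI}
In situation \textup{(I)}, $P_1h=P_2h$ on $\Sigma$ for all $h$. For every measurable $Z\subset\Omega_1$, there is $V$ with $0\le V\le W_2$ that satisfies \eqref{eq:mass} and
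\begin{equation}\label{eq:equiv}
C^{-1}\int_ZW_1(P_1h)^2\le\int_{\Omega_2}V(P_2h)^2\le C\int_ZW_1(P_1h)^2\quad\text{for all }h,
\end{equation}
where $C$ does not depend on $Z$.
\end{lemma}
\begin{proof}
\emph{Step 1: Matching the derivatives.} Put $q:=m_1+\1_ZW_1$ and let $\varepsilon>0$. The set of pairs $(x,t)$ at which $\partial_td_1$ exists and differs from $q(x)$ by less than $\varepsilon$ is product measurable, and its sections are nonempty. By the measurable selection theorem \cite[Thm.~III.22]{CV}, it contains the graph of a measurable function $\varphi$.

For fixed $x$, the function $\partial_td_1(x,\cdot)-q(x)$ does not change sign, because $q(x)$ is an extreme slope. Hence, as $\eta\to0^+$,
\[
\theta_\eta(x):=\frac1\eta\int_{|t-\varphi(x)|\le(1+C_0)\eta}|\partial_td_1(x,t)-q(x)|\,dt\ \to\ 2(1+C_0)|\partial_td_1(x,\varphi(x))-q(x)| ,
\]
and $\theta_\eta$ is uniformly bounded. Choose $\eta\le\varepsilon$ with $\int_{\Omega_1}\theta_\eta\le C\varepsilon$. By Proposition~\ref{prop:dense}, there is $v$ with $\meas\{|Y_1(v)-\varphi|>\eta\}<\eta$. We apply Lemma~\ref{lem:line} to system 1 and substitute $t=y_\lambda(x)$. This gives
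\[
\frac1\eta\int_0^\eta\|q_\lambda-q\|_{L^1(\Omega_1)}\,d\lambda\le\frac1{c_0}\int_{\Omega_1}\theta_\eta+L\eta\le C\varepsilon .
\]
We can therefore pick $\lambda$ with $\|q_\lambda-q\|_{L^1}\le C\varepsilon$ at which the conclusion of Lemma~\ref{lem:line} holds for both systems. Differentiating the data at $v+\lambda\1$ shows that $P_{1,q_\lambda}h=P_{2,q'}h$ on $\Sigma$ for all $h$, with some $q'$ between $m_2$ and $m_2+W_2$. Letting $\varepsilon\to0$ along a sequence and using Lemma~\ref{lem:reg}(b), we find $0\le V\le W_2$ with
\begin{equation}\label{eq:match}
P_{1,m_1+\1_ZW_1}h=P_{2,m_2+V}h\quad\text{on }\Sigma\text{ for all }h .
\end{equation}

\em{Step 2: Comparing energies.}\em\ Consider either system and any $0\le U\le W$. Put $z:=P_mh$ and $y:=P_{m+U}h$. Since $\fa_m(z-y,\psi)=\int_\Omega Uy\psi$, we have
\begin{equation}\label{eq:gap}
\int_\Sigma h(z-y)=\int_\Omega Uyz=\int_\Omega Uy^2+\fa_m(z-y,z-y).
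\end{equation}
The second equality and the Cauchy--Schwarz inequality give $\int Uy^2\le\int Uz^2$, so the quantity \eqref{eq:gap} is at most $\int Uz^2$. By the coercivity of $\fa_m$, it is at least $C^{-1}\int Uz^2$.

For $Z=\emptyset$, \eqref{eq:match} and \eqref{eq:gap} yield $\int_\Sigma hP_1h\le\int_\Sigma hP_2h$. Interchanging the systems gives equality, and polarization gives $P_1h=P_2h$ on $\Sigma$. For general $Z$, the quantity \eqref{eq:gap} therefore has the same value for $U=\1_ZW_1$ in system 1 and for $U=V$ in system 2. This proves \eqref{eq:equiv}, and the choice $h=\1$ proves \eqref{eq:mass}.
\end{proof}

\begin{lemma}\label{lem:partnerII}
In situations \textup{(II)} and \textup{(III)}, $P_1h(x_1^*)=P_2h(x_2^*)$ for all $h$. For every measurable $Z\subset\{W_1>0\}$, there is $V$ with $0\le V\le W_2^+$ that satisfies \eqref{eq:mass} and, for all $h$,
\begin{equation}\label{eq:cone}
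P_1h\le0\text{ a.e.\ in }Z\quad\Longleftrightarrow\quad P_2h\le0\text{ a.e.\ in }\{V>0\}.
\end{equation}
The same is true with $W_1,W_2$ replaced by $-W_1,-W_2$.
\end{lemma}
\begin{proof}
For $0\le V_\pm\le|W_i|$, let $y$ be the state of system $i$ with control $h$ and nonlinearity $m_it+V_+t^+-V_-t^-$. Put $H_i[V_+,V_-](h):=y(x_i^*)$ and $\ell_i(h):=P_ih(x_i^*)$. Then
\begin{equation}\label{eq:H}
\ell_i(h)-H_i[V_+,V_-](h)=\int_{\Omega_i}k_i\,(V_+y^+-V_-y^-).
\end{equation}
By \eqref{eq:secant} and Lemma~\ref{lem:reg}(c), we have $\pm y>0$ whenever $\pm h\ge0$ and $h\ne0$.

\emph{Step 1: Reduction to homogeneous nonlinearities.} Let $\lambda\to0^+$ in situation (II) and $\lambda\to\infty$ in situation (III). Then $d_i(\cdot,\lambda t)/\lambda$ tends to
\[
d_i^0(\cdot,t):=m_it+W_i^+t^+-W_i^-t^- .
\]
By Lemma~\ref{lem:compact}, $Y_i(\lambda v)/\lambda$ tends to the state $Y_i^0(v)$ for $d_i^0$. Hence
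\begin{equation}\label{eq:hom}
Y_1^0(v)(x_1^*)=Y_2^0(v)(x_2^*)\quad\text{for all }v .
\end{equation}
Only \eqref{eq:hom} is used below. Replacing $Y_i^0(v)$ by $-Y_i^0(-v)$ preserves this identity, keeps $m_i$, and changes the sign of $W_i$. The last claim of the lemma thus follows from the others.

\emph{Step 2: Switching off the nonlinearity.} Let $\varphi_n$ equal $0$ on $Z$, $-n$ on $\{W_1>0\}\setminus Z$, and $n$ on $\{W_1<0\}$. By Proposition~\ref{prop:dense}, there are controls $v_n$ with $Y_1^0(v_n)-\varphi_n\to0$ in measure. The increment $Y_i^0(v_n+h)-Y_i^0(v_n)$ is the state with control $h$ and nonlinearity
\[
g_{i,n}(\cdot,t):=d_i^0(\cdot,Y_i^0(v_n)+t)-d_i^0(\cdot,Y_i^0(v_n)).
\]
By \eqref{eq:hom}, the two increments have the same value at the sensors.

By the choice of $\varphi_n$, we have $g_{1,n}(\cdot,t)\to m_1t+\1_ZW_1t^+$ in measure. Along a subsequence, $g_{2,n}$ has a limit $g$ in the sense of Lemma~\ref{lem:compact}. The function $g(x,\cdot)$ vanishes at $0$ and has slopes between $m_2$ and $m_2+|W_2|$. It is convex where $W_2>0$ and concave where $W_2<0$. Passing to the limit gives $H_1[\1_ZW_1,0](h)=Y_g(h)(x_2^*)$ for all $h$.

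The left-hand side is positively homogeneous in $h$. We replace $h$ by $\lambda h$, divide by $\lambda$, and let $\lambda\to\infty$. Lemma~\ref{lem:compact} yields
\begin{equation}\label{eq:partner}
H_1[\1_ZW_1,0]=H_2[V_+,V_-],
\end{equation}
where $m_2+V_\pm$ are the slopes of $g$ at $\pm\infty$. In particular, $0\le V_\pm\le|W_2|$, and $V_+\le V_-$ on $\{W_2<0\}$.

\emph{Step 3: Conclusion.} For $h\le0$, \eqref{eq:H} and \eqref{eq:partner} give
\[
\ell_1(h)=\ell_2(h)+\int_{\Omega_2}k_2V_-y^-\ge\ell_2(h).
\]
Interchanging the systems and using linearity, we obtain $\ell_1=\ell_2$. The choice $h=-\1$ then forces $V_-=0$. Hence $V:=V_+$ satisfies $V\le W_2^+$, and
\[
\ell_1-H_1[\1_ZW_1,0]=\ell_2-H_2[V,0].
\]
Evaluating this at $h=\1$ gives \eqref{eq:mass}.

Finally, in either system, \eqref{eq:H} shows that $H[U,0](h)=\ell(h)$ if and only if $Uy^+=0$. If $Uy^+=0$, then $y=P_mh$, and so $P_mh\le0$ a.e.\ in $\{U>0\}$. Conversely, if $P_mh$ has this property, then it solves the nonlinear equation, and $Uy^+=0$. This proves \eqref{eq:cone}.
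\end{proof}

Next, we match the points of the two domains.

\begin{proposition}\label{prop:Phi}
There are $\Phi,\gamma,c$ as in Theorem~\ref{thm:main}\textup{(a)} such that $\Phi(\Omega_1)=\Omega_2$, $TP_2=P_1$, and
\begin{equation}\label{eq:K}
\K_2(\Phi(x),\Phi(x'))=c^{-1}\gamma(x)\gamma(x')\K_1(x,x')\quad\text{for }x\in\Ob_1,\ x'\in\Omega_1\setminus\{x\}.
\end{equation}
In particular, $k_2\circ\Phi=c^{-1}\gamma k_1$.
\end{proposition}
\begin{proof}
\emph{Step 1: Construction of $\Phi$.} Fix $x\in\Ob_1$. We claim that $\pi_1(x)=\pi_2(x')$ for some $x'\in\Ob_2$. Both functionals equal $1$ at $\1$, so it suffices to find $x'$ such that $\pi_1(x)h=0$ implies $\pi_2(x')h=0$.

In situation (I), apply Lemma~\ref{lem:partnerI} to $Z=\Omega_1\cap B_r(x)$. Let $\mu_r$ be the probability measure with density proportional to $Ve_2^2$. Using \eqref{eq:equiv} for $h$ and for $\1$, we get
\[
\int(\pi_2(\cdot)h)^2\,d\mu_r\le C^2\sup_Z\,(\pi_1(\cdot)h)^2 .
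\]
Any point $x'$ in the support of a weak-$*$ limit of $\mu_r$, as $r\to0$, has the required property.

In situations (II) and (III), one of the sets $B_r(x)\cap\{\pm W_1>0\}$ has positive measure. Apply Lemma~\ref{lem:partnerII} to it. Then $V\ne0$ by \eqref{eq:mass}. Pick $x_r$ in the essential support of $V$, and let $x'$ be a cluster point of $x_r$ as $r\to0$. By \eqref{eq:cone} and continuity, $\pi_1(x)h<0$ implies $\pi_2(x')h\le0$. If $\pi_1(x)h=0$, we apply this to $\pm h-\varepsilon\1$ and let $\varepsilon\to0^+$ to get $\pi_2(x')h=0$. The claim is proved.

Interchanging the systems, we see that $\pi_1(\Ob_1)=\pi_2(\Ob_2)$. The maps $\pi_i$ are continuous and injective on compact sets, so $\Phi:=\pi_2^{-1}\circ\pi_1$ is a homeomorphism. By invariance of domain, $\Phi(\Omega_1)=\Omega_2$. With $\gamma:=(e_2\circ\Phi)/e_1$, we have $TP_2=P_1$.

\emph{Step 2: Behavior on $\Sigma$ and at the sensor.} Let $x\in\Sigma$. For small $r$, the set $F:=\Sigma\cap\overline{B_r(x)}$ is a compact proper subset of $\Sigma$. In either system, put
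\[
\theta:=\max_F\pi(\cdot)\1_F>0,\qquad z:=P_m(\theta\1-\1_F).
\]
Then $z\ge0$ on $F$, and testing the equation for $z$ with $z^-$ gives $z\ge0$ on $\Ob$. Moreover, $z$ is a nonzero local supersolution in the connected set $\Ob\setminus F$, so it is positive there. Thus $\pi(\cdot)\1_F$ attains its maximum over $\Ob$ only in $F$. Since $\Phi$ maps maximizers to maximizers, it maps some point of $F$ into $F$. Letting $r\to0$ gives $\Phi(x)=x$.

From $TP_2=P_1$ and Lemma~\ref{lem:green}, we now have
\begin{equation}\label{eq:KSigma}
\K_2(\Phi(x),s)=\gamma(x)\K_1(x,s)\quad\text{for }x\in\Ob_1,\ s\in\Sigma\setminus\{x\}.
\end{equation}
For $x\in\Sigma$, the symmetry and positivity of the kernels give $\gamma(x)=\gamma(s)$. Hence $\gamma$ equals a constant $c$ on $\Sigma$. In situation (I), the first claim of Lemma~\ref{lem:partnerI} gives $c=1$. In the other situations, the first claim of Lemma~\ref{lem:partnerII} gives $\Phi(x_1^*)=x_2^*$ and $\gamma(x_1^*)=1$.

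\emph{Step 3: The Green kernels.} Fix $x\in\Ob_1$ and put $z:=T\K_2(\Phi(x),\cdot)$. Every point of $(\Omega_1\cup\Sigma)\setminus\{x\}$ has a compact neighborhood $K$ in $\Ob_1$ such that $x\notin K$, $\Sigma\not\subset K$, and $\Omega_1\setminus K$ is connected. Indeed, one can take a small ball, or a small half-box in a Lipschitz chart. The set $\Phi(K)$ has the corresponding properties in $\Ob_2$, and $\Sigma\setminus\Phi(K)=\Sigma\setminus K$.

By Lemmas~\ref{lem:runge} and~\ref{lem:reg}(a), there are $h_n\in L^\infty(\Sigma\setminus K)$ such that $P_2h_n\to\K_2(\Phi(x),\cdot)$ locally uniformly in the relative interior of $\Phi(K)$. Then $P_1h_n\to z$ locally uniformly in the relative interior of $K$. By Lemma~\ref{lem:reg}(a), $z$ is a local solution of system 1 there, and hence in $(\Omega_1\cup\Sigma)\setminus\{x\}$. By \eqref{eq:KSigma}, it agrees with $c^{-1}\gamma(x)\K_1(x,\cdot)$ on $\Sigma\setminus\{x\}$. Lemma~\ref{lem:ucp} now gives \eqref{eq:K}.
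\end{proof}

\begin{proposition}\label{prop:W}
For every Borel function $f\ge0$ on $\Omega_2$,
\begin{equation}\label{eq:W}
\int_{\Omega_2}W_2^\pm f=c\int_{\Omega_1}\gamma^{-2}W_1^\pm\,(f\circ\Phi).
\end{equation}
Consequently, $\Phi$ and $\Phi^{-1}$ preserve null sets, $W_2\circ\Phi$ and $W_1$ have the same sign a.e., and
\begin{equation}\label{eq:TG}
TG_2(|W_2|\psi)=G_1(|W_1|T\psi)\quad\text{for all }\psi\in L^\infty(\Omega_2).
\end{equation}
\end{proposition}
\begin{proof}
It suffices to prove \eqref{eq:W} for $W_i^+$. The functions $W_i^-$ vanish in situation (I), and otherwise the last claim of Lemma~\ref{lem:partnerII} applies. Let $\omega_i$ be the finite measure with density $k_ie_iW_i^+$. Take a closed ball $B\subset\Omega_1$, and let $V$ correspond to $Z:=B\cap\{W_1>0\}$.

We first show that $V=0$ a.e.\ outside $\Phi(B)$. Let $B'\subset\Omega_1\setminus B$ be a closed ball. Lemma~\ref{lem:runge}, applied to two slightly larger balls, and Lemma~\ref{lem:reg}(a) provide controls $h_n$ with
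\[
P_1h_n\to0\ \text{ uniformly on }B,\qquad P_1h_n\to e_1\ \text{ uniformly on }B'.
\]
Then $P_2h_n\to e_2$ uniformly on $\Phi(B')$. Inserting $h_n$ into \eqref{eq:equiv}, or $h_n-\frac12\1$ into \eqref{eq:cone}, we find that $V=0$ a.e.\ in $\Phi(B')$. Countably many such balls $B'$ cover $\Omega_1\setminus B$.

By Lemma~\ref{lem:reg}(c), the right-hand side of \eqref{eq:mass} is therefore at most $\omega_2(\Phi(B))$. On the left-hand side,
\[
P_{1,m_1+\1_ZW_1}\1\ge e_1-G_1(\1_ZW_1e_1)\ge\big(1-C\meas(B)^{1/N}\big)e_1 .
\]
Thus, given $\varepsilon>0$, all sufficiently small balls satisfy $(1-\varepsilon)\omega_1(B)\le\omega_2(\Phi(B))$. Every open set $O\subset\Omega_1$ is, up to a null set, a disjoint union of such balls. Hence $\omega_1(O)\le\omega_2(\Phi(O))$. Interchanging the systems gives equality, so $\omega_2$ is the image of $\omega_1$ under $\Phi$. Since $(k_2e_2)\circ\Phi=c^{-1}\gamma^2k_1e_1$, this is \eqref{eq:W}.

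The claims on null sets and signs follow because $W_i\ne0$ a.e. Identity \eqref{eq:TG} follows from Lemma~\ref{lem:green}, \eqref{eq:K}, and \eqref{eq:W}.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:B}, \ref{thm:main}, and \ref{thm:full}}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
We use the following facts from \cite[Props.~3.1, 3.2, 3.9, 3.10, and Lem.~3.3]{NS}.
\begin{itemize}
\item $S$ is Lipschitz continuous and directionally differentiable with values in $H^1(\Omega)\cap C(\Ob)$. Its directional derivative at $(\bar u,\bar v)$ is the solution operator for the nonlinearity $g(x,t):=d'(\bar y(x);t)$.
\item A control with state $y$ lies in $D_S$ if and only if $d_-'(\bar t)=d_+'(\bar t)$ or $\{y=\bar t\}$ is a null set. The derivative is then $\G_{d'(y)}$.
\item Increasing the control on a set of positive measure strictly increases the state at every point of $\Omega$.
\item $\G_{\bar a_-}\in\partial_B^{ad}S(\bar u,\bar v)$ and $\partial_BS(\bar u,\bar v)\subset\{\G_a\mid a\in\mathcal A\}$.
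\end{itemize}
If $0\le a_k\wks a$, then $\G_{a_k}\to\G_a$ in the strong operator topology. This follows from Lemma~\ref{lem:reg}(b) and the identity $(\G_{a_k}-\G_a)(f,h)=G_{a_k}[(a-a_k)\G_a(f,h)]$.

\emph{Ad (a).} The states $y_k$ of admissible G\^ateaux points converging to $(u_b,v_b)$ satisfy $y_k\le\bar y$ and tend to $\bar y$ uniformly. Hence $d'(y_k)\to\bar a_-$ a.e.

\emph{Ad (b).} Shrinking $E$, we may assume that the control stays a fixed distance below its bound on $E$. We write $\bar w:=(\bar u,\bar v)$ and regard functions on $E$ as perturbations of the corresponding component. For measurable $Z\subset\{\bar y=\bar t\}$, let $a_Z\in\mathcal A$ equal $d_+'(\bar t)$ on $Z$ and $\bar a_-$ elsewhere.

The function $g$ satisfies (B3). By Proposition~\ref{prop:dense}, there are $h_k\in L^\infty(E)$ with $S'(\bar w;h_k)\to2\1_Z-1$ in measure. Choose $0<\varepsilon_k\le1$ so small that $\varepsilon_k\|h_k\|_{L^\infty}\le1/k$ and
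\[
\big\|\varepsilon_k^{-1}[S(\bar w+\varepsilon_kh_k)-\bar y]-S'(\bar w;h_k)\big\|_{C(\Ob)}\le1/k .
\]
The sets $\Omega\cap\{S(\bar w+\varepsilon_kh_k-\tau\1_E)=\bar t\}$, $\tau>0$, are pairwise disjoint. So there is $\tau_k\in(0,\varepsilon_k/k)$ for which this set is null. For large $k$, the controls
\[
w_k:=\bar w+\varepsilon_kh_k-\tau_k\1_E
\]
belong to $U_{ad}\cap D_S$. Moreover, $(S(w_k)-\bar y)/\varepsilon_k\to2\1_Z-1$ in measure and $S(w_k)\to\bar y$ uniformly. Therefore $d'(S(w_k))\to a_Z$ in measure, and hence weakly-$*$.

The functions $a_Z$ are weakly-$*$ dense in $\mathcal A$, and this topology is metrizable on bounded sets. A diagonal sequence thus generates any given $\G_a$ with $a\in\mathcal A$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:C}]
At $(u_k,v_k)\in D_S$ with state $y_k$, the gradient of $J$ is $(p_k+\kappa_\Omega u_k,\,p_k+\kappa_\Gamma v_k)$, where $p_k=\G_{d'(y_k)}(y_k-y_\Omega,\alpha(y_k-y_\Gamma))$. If $(u_k,v_k)\to(\bar u,\bar v)$ and $\G_{d'(y_k)}\to\G_a$, this gradient tends to the pair in (i). Hence (i) implies (ii) by Theorem~\ref{thm:B}(b). Conversely, along a subsequence in (ii) we have $d'(y_k)\wks a$, and $a\in\mathcal A$ because $y_k\to\bar y$ uniformly. This gives (i).
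\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) is contained in Proposition~\ref{prop:Phi}.

\emph{Ad (b).} Let $X_i:=\{G_i(|W_i|\psi)\mid\psi\in L^\infty(\Omega_i)\}$. We have
\[
\fa_{i,m_i}(G_i(|W_i|\psi),z)=\int_{\Omega_i}|W_i|\psi z\quad\text{for all }z\in H^1(\Omega_i).
\]
Since $W_i\ne0$ a.e., the space $X_i$ is dense in $H^1(\Omega_i)$. By \eqref{eq:TG}, $T$ maps $X_2$ onto $X_1$. The last display and \eqref{eq:W} give \eqref{eq:forms} on $X_2$. Thus $T|_{X_2}$ extends to an isomorphism of the $H^1$ spaces that satisfies \eqref{eq:forms}. Because $\Phi$ preserves null sets in both directions, passing to a.e.\ convergent subsequences shows that this extension is $T$.

\emph{Ad (c).} Applying $T$ to the constant $1$ and to the coordinate functions shows that $\gamma$ and $\Phi$ are of class $H^1$. For bounded $H^1$ functions $\zeta,\psi,\chi$ and any $q$, the product rule gives
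\[
2\fa_q(\zeta\psi,\zeta\psi\chi)-\fa_q(\zeta\psi^2,\zeta\chi)-\fa_q(\zeta,\zeta\psi^2\chi)=2\int_\Omega\zeta^2\chi\,A\nabla\psi\cdot\nabla\psi .
\]
We use this in system 2 with $\zeta=1$, $\psi(x)=\xi\cdot x$, and smooth $\chi$. In system 1 we use it with $1/\gamma$, $\psi\circ\Phi$, and $\chi\circ\Phi$. By \eqref{eq:forms},
\[
\int_{\Omega_2}\chi\,A_2\xi\cdot\xi=c\int_{\Omega_1}\gamma^{-2}(\chi\circ\Phi)\,D\Phi A_1D\Phi^\top\xi\cdot\xi\quad\text{for all }\xi\in\R^N .
\]
An injective Sobolev map that sends null sets to null sets obeys the change of variables formula with Jacobian $|\det D\Phi|$; see \cite{Haj}. This Jacobian is positive a.e., since $\Phi^{-1}$ also preserves null sets. The last identity and \eqref{eq:W} now give \eqref{eq:coeff}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
In situation (I), fix any point $x_1^*=x_2^*\in\Sigma$. In both situations we then have $TY_2(v)(x_1^*)=Y_1(v)(x_1^*)$.

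\emph{Step 1: Transfer to one domain.} Write $d_2(\cdot,t)=m_2t+|W_2|\rho(\cdot,t)$, so that $|\rho(\cdot,t)|\le C+|t|$. Define
\[
\tilde d(x,t):=m_1(x)t+|W_1(x)|\,\rho(\Phi(x),\gamma(x)t)/\gamma(x).
\]
This is a Carath\'eodory function. The hypothesis and the equality of the signs of $W_1$ and $W_2\circ\Phi$ show that $\tilde d-d_1$ is bounded on $\Omega_1\times\R$.

We apply $T$ to $Y_2(v)=P_2v-G_2(|W_2|\rho(\cdot,Y_2(v)))$ and use \eqref{eq:TG}. It follows that $TY_2(v)$ solves the equation of system 1 with $\tilde d$ in place of $d_1$. Hence the pair $\varphi=TY_2(v)$, $w=Y_1(v)-TY_2(v)$ satisfies
\begin{equation}\label{eq:w}
\fa_{1,0}(w,\psi)+\int_{\Omega_1}\big[d_1(\cdot,\varphi+w)-\tilde d(\cdot,\varphi)\big]\psi=0\ \text{ for all }\psi\in H^1(\Omega_1),\qquad w(x_1^*)=0 .
\end{equation}
In particular, $w=G_{1,q}[(\tilde d-d_1)(\cdot,\varphi)]$ for some $q\in\Q$. By Lemma~\ref{lem:reg}(b), these functions $w$ lie in a compact subset of $H^1(\Omega_1)\cap C(\Ob_1)$ that does not depend on $v$. The bracket in \eqref{eq:w} is therefore uniformly bounded.

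Now let $\varphi$ be any measurable function on $\Omega_1$. Proposition~\ref{prop:dense} for system 2 provides controls $v_n$ with $TY_2(v_n)\to\varphi$ a.e. By compactness and dominated convergence, \eqref{eq:w} has a solution $w_\varphi\in H^1(\Omega_1)\cap C(\Ob_1)$.

\emph{Step 2: Comparison of the nonlinearities.} Let $(\varphi_0,w_0)$ be the pair belonging to $v=0$. Fix $t\in\R$ and consider the bounded function
\[
f:=\big[\tilde d(\cdot,\varphi_0+t)-\tilde d(\cdot,\varphi_0)\big]-\big[d_1(\cdot,Y_1(0)+t)-d_1(\cdot,Y_1(0))\big].
\]
Take $\varphi:=\varphi_0+t\1_{\{f>0\}}$. Subtracting the equations for $w_\varphi$ and $w_0$ gives
\[
\fa_{1,0}(w_\varphi-w_0,\psi)+\int_{\Omega_1}\big[d_1(\cdot,\varphi+w_\varphi)-d_1(\cdot,\varphi+w_0)\big]\psi=\int_{\Omega_1}f^+\psi .
\]
Thus $w_\varphi-w_0=G_{1,q}f^+$ for some $q\in\Q$. This function vanishes at $x_1^*$, so $f^+=0$ by Lemma~\ref{lem:reg}(c). The set $\{f<0\}$ is treated in the same way, and hence $f=0$ a.e.

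By continuity in $t$, the two brackets defining $f$ agree for a.a.\ $x$ and all $t$. Consequently, $T(Y_2(v)-Y_2(0))$ and $Y_1(v)-Y_1(0)$ solve the same monotone equation, and they coincide. The equality of the brackets also reads
\[
\frac{|W_1(x)|\,R_2(\Phi(x),\gamma(x)t)}{\gamma(x)\,|W_2(\Phi(x))|}=R_1(x,t).
\]
Together with \eqref{eq:coeff}, this is \eqref{eq:R}.
\end{proof}

\section{Conclusions}

For monotone and globally Lipschitz nonlinearities, controls on a small set generate states that are dense in measure. In the problem of \cite{NS}, this makes the whole Bouligand generalized differential accessible through admissible controls, except at the upper bound. In the inverse problem, it allows the nonlinearity to be localized. Local boundary data then determine the domain and the anisotropic coefficient up to the transformations in Theorem~\ref{thm:main}, and in situations (II) and (III) one sensor is enough.

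The method gives no stability estimate. It requires the equation to be nonlinear at almost every point, so it says nothing about the linear Calder\'on problem. In situations (I) and (III) it uses arbitrarily large controls and excludes superlinear growth. We do not know whether the asymptotic condition in Theorem~\ref{thm:full} can be dropped.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Near a boundary point, flatten $\Gamma$ by a bi-Lipschitz map. Absorb the surface Jacobian into $b$ and into the boundary datum $h$, and extend both constantly in the variable $x_N$. For test functions supported in the chart,
\[
\int_{\{x_N=0\}}(bz-h)\psi=-\int_{\{x_N>0\}}\partial_N\big[(bz-h)\psi\big].
\]
The even reflection of a solution or supersolution is therefore an interior weak solution or supersolution of a uniformly elliptic equation in divergence form with bounded measurable coefficients. The local boundedness estimate, the weak Harnack inequality, and the H\"older estimate \cite[Thms.~8.17, 8.18, 8.24]{GT} thus hold up to $\Gamma$. Together with Caccioppoli's inequality, they give (a).

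The forms $\fa_q$, $q\in\Q$, are uniformly coercive. So the same estimates bound $G_qf+P_qh$ in $H^1(\Omega)$ and in a H\"older space on $\Ob$ by $C(\|f\|_{L^N}+\|h\|_{L^\infty})$. For the sequences in (b), every subsequence of the solutions has a further subsequence converging uniformly and weakly in $H^1(\Omega)$, and the limit solves the limit equation. Testing the difference of the equations with the difference of the solutions gives strong convergence in $H^1(\Omega)$. This proves (b).

For (c), testing with the negative part shows that the solution is nonnegative, and (a) shows that it is positive.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ucp}]
Let $p$ be the local solution.

\emph{Case 1: $N\ge3$.} Here $E=\Sigma$. In a small ball around a point of $\Sigma\cap O$, extend $p$ and $q$ by zero, and extend $A$ as an elliptic Lipschitz matrix. The extension of $p$ is a weak solution that vanishes on an open set. For Lipschitz leading coefficients and bounded potentials, such a solution vanishes throughout a connected domain \cite{GL}. We apply this first in the ball and then in $O\cap\Omega$.

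\emph{Case 2: $N=2$.} Choose a point of $O$ all of whose neighborhoods meet $E$ in positive measure. Let $w:=G_qf$, where $f\ge0$ is bounded, nonzero, and supported away from this point. Then $w>0$. Near the point, $z:=p/w$ solves $\operatorname{div}(w^2A\nabla z)=0$, with vanishing conormal derivative on $\Gamma$. If the point lies on $\Gamma$, we flatten the boundary and reflect $z$ evenly.

In either case, $z$ solves a uniformly elliptic divergence equation in a disc. With its stream function $z^*$, the map $z+iz^*$ is quasiregular. It therefore equals $F\circ\chi$, where $F$ is holomorphic and $\chi$ is a quasiconformal homeomorphism, and $\chi$ and $\chi^{-1}$ preserve null sets \cite[Chaps.~3, 5, and~16]{AIM}.

If $E\subset\Omega$, then $\operatorname{Re}F$ vanishes on a set of positive area, so $z=0$ in the disc. If $E\subset\Gamma$, we can take $z^*$ odd, so that it vanishes on the flattened boundary. Then $F$ has uncountably many zeros, and again $z=0$. The interior argument applies near every point of $O\cap\Omega$, so it propagates the vanishing of $p$ through this connected set.
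\end{proof}

\end{document}
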